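# Necessary and Sufficient Conditions for Zero-Sum Hybrid Games with Set-Valued Dynamics and Upper Semicontinuous Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player zero-sum games constrained by hybrid inclusions, with nondeterminism resolved in favor of the maximizer. We assume the hybrid basic conditions with a convex set of velocities and costs, compact inputs for the maximizer, nonnegative upper semicontinuous costs, no finite escape, and no blocking outside a terminal set. The minimizer switches among continuous feedback laws, and the maximizer sees the law in force. We prove that an upper semicontinuous function satisfying a terminal condition is the value if and only if it solves a Hamilton–Jacobi–Isaacs equation in a generalized sense. The value exists, and is the unique solution with its boundary behavior, when complete plays of finite running cost converge to a set near which the min-max cost approaches the terminal cost. No transversality, dwell time, discounting, or Lipschitz continuity is required. For linearly growing flows and arbitrarily small state perturbations, we also determine when the maximizer can use state feedback.

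## 1. Introduction

Zero-sum dynamic games describe a controller acting against a disturbance or an attacker. For differential equations, the value of such a game is characterized by a Hamilton–Jacobi–Isaacs (HJI) equation [4, 5, 6]. Impacts, resets, and sampled communication lead instead to hybrid inclusions [3],

$$
\mathcal H:\quad \begin{cases}\dot x\in F(x,u_C), & (x,u_C)\in C,\\ x^+\in G(x,u_D), & (x,u_D)\in D,\end{cases}
$$

where $u_C=(u_{C1},u_{C2})$ and $u_D=(u_{D1},u_{D2})$. Player $P_1$ chooses $u_1=(u_{C1},u_{D1})$ to minimize a cost, and $P_2$ chooses $u_2=(u_{C2},u_{D2})$ to maximize it.

Leudo and Sanfelice [2] gave sufficient conditions for a saddle point when inputs determine solutions uniquely. Leudo, Ferrante, and Sanfelice [1] removed uniqueness by charging each input with the cost of its worst solution. Their main theorem [1, Section 5] assumes a continuous function $V$, locally Lipschitz on the flow set, and a feedback law that together satisfy HJI conditions and a terminal condition. It concludes that $V$ is the value. There is no converse, and existence conditions that do not involve $V$ are left as future work. A converse cannot stay within continuous functions, since the value of a scalar game can have infinitely many discontinuities (Example 7.1).

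Existence and uniqueness are known for other hybrid models. The viscosity theory in [7, 8] treats discounted costs and Lipschitz flows, with transversality and separation conditions that make the value continuous and exclude Zeno solutions. Games with thermostatic switching are treated in [9]. Reachability for uncertain hybrid systems is studied by viability theory in [10] and by Hamilton–Jacobi methods in [11].

### 1.1. Contribution

Under Assumption 3.1, and for the strategies of Section 3, we prove the following.

- Theorem 5.2 gives conditions that are both necessary and sufficient for an upper semicontinuous function satisfying a terminal condition to be the value.
- Corollary 5.3 recovers pointwise conditions like those of [1] for merely continuous $V$, under a growth bound. It also corrects two hypotheses of that theorem; see Example 7.2.
- Theorem 5.5 proves existence and uniqueness under conditions on long-run behavior, without presupposing a function $V$. Corollary 5.6 gives conditions on the data that imply them.
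- Theorem 6.2 characterizes when $P_2$ can use state feedback, for linearly growing flows and up to arbitrarily small state perturbations.

Several tools are borrowed. Our solution notion is modeled on minimax and envelope solutions [5, 6]. The construction in Proposition 5.1 is Perron's method [12], which Sîrbu [13] used to obtain sampled strategies in stochastic games. Playing feedback against counter-strategies goes back to [4], and aiming along proximal gradients follows [5, 14]. What is new is the resulting characterization for hybrid inclusions, where no comparison principle is assumed.

Section 2 collects preliminaries, Section 3 formulates the game, and Section 4 bounds the cost. Sections 5 and 6 contain the main results, and Section 7 gives examples.

### 1.2. Notation

We write $|x|_S$ for the distance from $x$ to $S$, with $|x|_\emptyset=\infty$, and $V\wedge M=\min\{V,M\}$. The projection onto the state space is $\Pi$. A supremum over the empty set is $-\infty$. "Upper semicontinuous" is abbreviated usc.

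## 2. Preliminaries

### 2.1. Hybrid Systems with Inputs

Solutions are parametrized by flow time $t$ and jump count $j$, as in [1, 3]. In a solution pair $(\phi,u)$, the function $\phi(\cdot,j)$ is locally absolutely continuous and $u(\cdot,j)$ is measurable. The flow conditions of $\mathcal H$ hold for almost all $t$, and the jump conditions hold at every jump. The pair is *complete* if $t+j$ is unbounded on its domain.

Given stage costs $L_C$ and $L_D$, the *running cost* $c(t,j)$ is the integral of $L_C$ over the flows up to $(t,j)$ plus the sum of $L_D$ over the first $j$ jumps. Along a single flow we write $c(t)$.

### 2.2. Nonsmooth Analysis

Let $X\subset\mathbb R^n$ be closed. A *paraboloid* is a function $\psi(x)=r+k|x-z|^2$ with $k>0$. It *touches* $W:X\to\mathbb R$ at $x$ if $\psi\ge W$ on $X$ and $\psi(x)=W(x)$.

For usc $W:X\to[0,M]$ and $\lambda>0$, let
$$W_\lambda(x)=\max_{y\in X}\Big\{W(y)-\frac{|x-y|^2}{2\lambda}\Big\},\qquad x\in\mathbb R^n .$$
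Then $W_\lambda\ge W$ on $X$. Let $y$ be a maximizer and $p=(y-x)/\lambda$. The paraboloid $W_\lambda(x)+|\cdot-x|^2/(2\lambda)$ touches $W$ at $y$ with gradient $p$. Moreover,
$$W_\lambda(x)\le W(y),\qquad |x-y|^2\le2\lambda\,(M-W_\lambda(x)),\tag{2.1}$$
and using $y$ as a competitor at $x'$ gives
$$W_\lambda(x')\ge W_\lambda(x)+\langle p,x'-x\rangle-\frac{|x'-x|^2}{2\lambda}.\tag{2.2}$$

## 3. Two-Player Zero-Sum Hybrid Games

### 3.1. Game Formulation

The state lies in a closed set $X\supset\Pi(C)\cup\Pi(D)\cup G(D)$. We are given a closed terminal set $\Sigma\subset X$ and a terminal cost $q$. Put $q_\Sigma=q$ on $\Sigma$ and $q_\Sigma=-\infty$ elsewhere.

Player $P_1$ has a nonempty set $\mathcal K$ of *actions*. These are continuous feedback laws $a=(a_C,a_D)$ on $X$, for example the constants in an arbitrary input set. Player $P_2$ uses inputs in a nonempty compact set $U_2=U_{C2}\times U_{D2}$. As in [1], nonuniqueness is resolved against $P_1$, so an *adversary* selects both $u_2$ and the solution.

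An *$a$-flow* is a solution pair without jumps and with $u_1=a(\phi)$. Duration zero is allowed at every point of $X$. A *plan* for $a$ is either an $a$-flow of duration $\tau=1$, or an $a$-flow of duration $\tau<1$ followed by one jump with $u_{D1}=a_D(\phi)$ or by a stop at a point of $\Sigma$.

**Assumption 3.1.**

1. $C$ and $D$ are closed. On them, $F$ and $G$ are outer semicontinuous and locally bounded, with nonempty values. The functions $L_C,L_D,q$ are finite, nonnegative, and usc.
2. For each $x\in X$ and $a\in\mathcal K$, the following set is convex:
$$E(x,a)=\{(f,\ell): \exists\,u_C\in\{a_C(x)\}\times U_{C2},\ (x,u_C)\in C,\ f\in F(x,u_C),\ 0\le\ell\le L_C(x,u_C)\}.$$
3. For each $x$ and $a$, the $a$-flows from $x$ of duration at most one are uniformly bounded.
4. For each $x$ and $a$, there is a plan for $a$ from $x$.

This assumption is in force throughout. Items 1 and 2 are the hybrid basic conditions for the state augmented by the cost. They make $E(\cdot,a)$ outer semicontinuous and locally bounded. Item 4 holds when $\Sigma$ contains every state at which some action permits neither flow nor jump, as one sees by extending a flow as far as possible.

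The game proceeds in *rounds*. Knowing the past, $P_1$ chooses an action $a$ and a holding time $h\in(0,1]$. Knowing the past and $a$, but not $h$, the adversary chooses a plan. If $\tau<h$, the whole plan is executed. Otherwise the round consists of its flow on $[0,h]$.

Strategies $\sigma$ of $P_1$ and $\beta$ of the adversary determine a *play* from each $\xi\in X$. A play may stop, be complete, or *stall*, meaning that it has infinitely many rounds in bounded hybrid time. Its cost $\mathcal J(\xi,\sigma,\beta)$ is

- the running cost plus $q$ at the final state, if it stops;
- the total running cost plus $\limsup_{t+j\to\infty}q(\phi(t,j))$, if it is complete;
- $+\infty$, if it stalls.

Only $P_1$ can cause stalling. Zeno solutions are complete and are not penalized. If no solution continues from $\Sigma$, the first two cases give the cost of maximal solutions used in [1]. If $q=0$, we may take $\Sigma=X$, since stopping early never helps the adversary.

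### 3.2. Equilibrium Solution Concept

**Definition 3.2 (Value and weak $\varepsilon$-saddle point).** Let
$$\mathcal J^+(\xi)=\inf_\sigma\sup_\beta\mathcal J(\xi,\sigma,\beta),\qquad \mathcal J^-(\xi)=\sup_\beta\inf_\sigma\mathcal J(\xi,\sigma,\beta).$$
Always $\mathcal J^-\le\mathcal J^+$. If they agree, this function is the *value* $\mathcal J^*$. A pair $(\sigma,\beta)$ is a *weak $\varepsilon$-saddle point* at $\xi$ if
$$\mathcal J(\xi,\sigma,\beta')-\varepsilon\le\mathcal J^*(\xi)\le\mathcal J(\xi,\sigma',\beta)\qquad\text{for all }\sigma',\beta'.$$

**Lemma 3.3 (Dynamic programming).**

1. If every play of $\sigma$ from $\xi$ costs at most $b$, then $c(t,j)+\mathcal J^+(\phi(t,j))\le b$ along each of them.
2. Fix $x$, $a$, and $h$. Suppose every resulting round, with running cost $c$ and final state $x'$, satisfies $c+q(x')\le b$ if it stops and $c+\mathcal J^+(x')\le b$ otherwise. Then $\mathcal J^+(x)\le b$.

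*Proof.* For item 1, let $P_1$ start at $\phi(t,j)$, keep the current action for the unexpired holding time, if any, and then continue as $\sigma$ would. Prefixing any resulting play with the past gives a play of $\sigma$, and running costs add. For item 2, let $P_1$ choose $(a,h)$ and then follow a nearly optimal strategy from $x'$. ∎

### 3.3. Problem Statement

We want to decide when the value exists and to characterize it infinitesimally. For bounded usc $W$ on $X$, define
$$\Lambda_W(x,u,r,p)=\max\Big\{L_C(x,u_C)+\max_{f\in F(x,u_C)}\langle p,f\rangle,\ \ L_D(x,u_D)+\max_{g\in G(x,u_D)}W(g)-r,\ \ q_\Sigma(x)-r\Big\}.$$
We call these the flow, jump, and stop entries. The flow entry is $-\infty$ off $C$, and the jump entry is $-\infty$ off $D$. Put
$$\Lambda^a_W(x,r,p)=\max_{u_2\in U_2}\Lambda_W(x,(a(x),u_2),r,p),\qquad \Lambda_W^a[\psi](x)=\Lambda^a_W(x,\psi(x),\nabla\psi(x)).$$
By item 1 of Assumption 3.1 and compactness of $U_2$, the functions $\Lambda_W$ and $\Lambda_W^a$ are jointly usc. They are nondecreasing in $W$. Formally, the HJI equation is
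$$\inf_{a\in\mathcal K}\Lambda_V^a(x,V(x),\nabla V(x))=0.\tag{3.1}$$

**Definition 3.4 (Certificate).** Let $M>0$, $\varepsilon\ge0$, and let $S\subset X$ be closed. An *$(M,\varepsilon)$-certificate on $S$* is a function $v=\min\{M,\psi_1,\dots,\psi_N\}$, nonnegative on $X$, where $N\ge0$ and each paraboloid $\psi_i$ comes with an action $a_i$ such that
$$\Lambda_v^{a_i}[\psi_i](x)<\varepsilon\qquad\text{whenever }x\in S\text{ and }\psi_i(x)=v(x).$$
The piece $\psi_i$ is *active* where $\psi_i=v$.

**Definition 3.5 (Generalized solution).** A usc function $V:X\to[0,\infty]$ is a *generalized solution* of (3.1) if the following hold for every $M>0$.

- **(L)** $\Lambda^a_{V\wedge M}[\psi](x)\ge0$ for all $a\in\mathcal K$, whenever $V(x)>0$ and $\psi$ touches $V\wedge M$ at $x$.
- **(U)** For every $\varepsilon>0$, the function $V\wedge M$ is the pointwise infimum on $X$ of a family of $(M,\varepsilon)$-certificates on $X$.

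Neither condition refers to solutions of $\mathcal H$ or to strategies.

## 4. Cost Evaluation for Hybrid Inclusions

### 4.1. Upper Bounds

**Proposition 4.1 (Upper bound from a certificate).** Let $v$ be an $(M,\varepsilon)$-certificate on $S$. There is $h\in(0,1]$ with the following property. Suppose a round starts at $z\in S$ with $v(z)<M$, and $P_1$ chooses $(a_i,h)$ for a piece active at $z$. Counting time and cost from the start of the round,
$$c(t,j)+v(\phi(t,j))\le v(z)+\varepsilon(t+j).$$
If the round stops at time $t$, then $c(t)+q(\phi(t))\le v(z)+\varepsilon(t+1)$.

*Proof.* There is $\gamma>0$ such that
$$\Lambda_v^{a_i}(y,\psi_i(x),\nabla\psi_i(x))<\varepsilon\tag{4.1}$$
whenever $\psi_i$ is active at a point $z$ with $|z|_S\le\gamma$, and $x\in\mathbb R^n$ and $y\in X$ lie within $\gamma$ of $z$. Otherwise let $\gamma\to0$. The offending points $z$ lie in the compact sets $\{\psi_i\le M\}$, and by upper semicontinuity a limit point violates Definition 3.4.

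By local boundedness of $F$, choose $h$ so that flows from these points $z$ under the corresponding actions move at most $\gamma/2$ in time $h$. The flow entry of (4.1) gives
$$c(t)+\psi_i(\phi(t))\le v(z)+\varepsilon t.$$
This proves the bound during the flow, because $v\le\psi_i$. The jump and stop entries give the remaining bounds. ∎

When $P_1$ plays this way in successive rounds, we say that it *follows* $v$. This is a sampled state feedback with finitely many actions and a constant period, so it never stalls.

### 4.2. Lower Bounds

Let $W,w:X\to[0,M]$ be usc and let $\varepsilon\ge0$. Consider the condition
$$\Lambda_W^a[\psi](x)\ge\varepsilon\quad\text{for all }a\in\mathcal K,\text{ whenever }W(x)>w(x)\text{ and }\psi\text{ touches }W\text{ at }x.\tag{4.2}$$
Let $\mathcal G^a_W(x)$ be the maximum of $L_D+W(g)$ over all jumps from $x$ to a point $g$ under action $a$. Define the usc function
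$$R=\max\{w,\ \mathcal G_W^a-\varepsilon,\ q_\Sigma-\varepsilon\}.$$

**Lemma 4.2 (Existence of a worst-case flow).** Suppose (4.2) holds. For each $\xi\in X$ and $a\in\mathcal K$, there is an $a$-flow from $\xi$ of duration $\tau\in[0,1]$ such that
$$c(t)+W(\phi(t))\ge W(\xi)+\varepsilon t\qquad\text{for }0\le t\le\tau,\tag{4.3}$$
and, if $\tau<1$,
$$c(\tau)+R(\phi(\tau))\ge W(\xi)+\varepsilon\tau.\tag{4.4}$$

The proof is in the Appendix. This lemma replaces the "maximal system" of [1], which need not have solutions.

**Proposition 4.3 (Lower bound).** Suppose (4.2) holds. The adversary has a strategy under which every play from every $\xi\in X$ has at least one of these properties:

1. It stops, with cost at least $W(\xi)$.
2. At some $(t,j)$, it satisfies $c(t,j)+w(\phi(t,j))\ge W(\xi)$.
3. It has infinitely many rounds, and $c(t,j)+W(\phi(t,j))\ge W(\xi)+\varepsilon(t+j)$ throughout.

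*Proof.* In each round, begin the plan with the flow of Lemma 4.2. If $\tau<1$, consider a term attaining $R(\phi(\tau))$. If it is the second, append a maximizing jump. If it is the third, stop. If it is $w$, complete the plan arbitrarily, using item 4 of Assumption 3.1.

By (4.3) and (4.4), the flows of Lemma 4.2, their truncations, and the appended maximizing jumps preserve the inequality in property 3. Executing an appended stop gives property 1. Reaching time $\tau$ in the remaining case gives property 2. ∎

## 5. Weak Saddle-Point Equilibrium Solution

The next result links the two bounds. The infimum of the minimizer's certificates satisfies the inequality that the adversary needs.

**Proposition 5.1 (Envelope of certificates).** Let $S\subset X$ be closed, $\varepsilon\ge0$, and $w:X\to[0,M]$ usc. Let $\mathcal V$ be the family of $(M,\varepsilon)$-certificates on $S$ with $v\ge w$ on $X$, and let $W=\inf_{v\in\mathcal V}v$ on $X$.

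1. $W$ is usc, $w\le W\le M$, and $W=w$ on $X\setminus S$.
2. $W$ satisfies (4.2).
3. Suppose $w\le\mathcal J^+$. If $\varepsilon>0$, or if every complete play of finite running cost visits $X\setminus S$, then $W\le\mathcal J^+$.

*Proof.* *Item 1.* The constant $M$ belongs to $\mathcal V$, and an infimum of continuous functions is usc. Let $x_0\in X\setminus S$ and $\theta>0$. For large $k$, the paraboloid $w(x_0)+\theta+k|x-x_0|^2$ dominates $w$ on $X$ and exceeds $M$ on $S$. Its minimum with $M$ belongs to $\mathcal V$, so $W(x_0)=w(x_0)$.

*Item 2.* The family $\mathcal V$ is closed under finite minima. Indeed, a piece active for the minimum is active for its own certificate, and $\Lambda_v^a$ is nondecreasing in $v$. A finite covering argument therefore gives the following property.

> (D) If $\pi:\Gamma\to X$ and $\chi:\Gamma\to\mathbb R$ are continuous on a compact set $\Gamma$, and $W\circ\pi<\chi$, then $v\circ\pi<\chi$ for some $v\in\mathcal V$.

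Suppose $W(x_0)>w(x_0)$, $\psi$ touches $W$ at $x_0$, and $\Lambda_W^a[\psi](x_0)<\varepsilon$. Put
$$\psi'=\psi+|\cdot-x_0|^2-\theta .$$
By upper semicontinuity, we can choose a closed ball $B$ of radius $\rho$ about $x_0$, and then $\theta\in(0,\rho^2)$, such that
$$\psi'>w\quad\text{and}\quad\Lambda_W^a[\psi']<\varepsilon\qquad\text{on }B\cap X.$$

We apply (D) twice. First, $W<\psi'$ on the compact set $\{x\in X:|x-x_0|\ge\rho,\ \psi'(x)\le M\}$. Second, consider the triples $(x,g,\ell)$ for which $x\in B$ and some jump under $a$ leads from $x$ to $g$ with $0\le\ell\le L_D$. They form a compact set, on which $W(g)<\psi'(x)+\varepsilon-\ell$. Taking the minimum of the two resulting certificates, we obtain $v\in\mathcal V$ with
$$v<\psi'\ \text{ on }X\setminus B,\qquad \Lambda_v^a[\psi']<\varepsilon\ \text{ on }B\cap X.$$

Add the piece $(\psi',a)$ to $v$. Within $X$ it can be active only in $B$, where it dominates $w$ and satisfies the required inequality. The old pieces remain valid by monotonicity. Thus $\min\{v,\psi'\}\in\mathcal V$. This contradicts $\psi'(x_0)=W(x_0)-\theta$.

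*Item 3.* Suppose some $\sigma$ guarantees a cost of at most $b<W(\xi)$. Play it against the strategy of Proposition 4.3. Property 1 is impossible. So is property 2, by Lemma 3.3 and $w\le\mathcal J^+$. Hence property 3 holds, and the play is complete with running cost at most $b$.

It follows that $\varepsilon(t+j)\le b+M$ along the play, so $\varepsilon=0$. The play then visits $X\setminus S$, where $W=w$. This gives property 2, a contradiction. ∎

We use the following terminal condition: along every complete play of finite running cost,
$$\liminf_{t+j\to\infty}V(\phi(t,j))\le\limsup_{t+j\to\infty}q(\phi(t,j))\le\limsup_{t+j\to\infty}V(\phi(t,j)).\tag{5.1}$$
It holds if the equality $\limsup V=\limsup q$ of [1] holds along these plays.

**Theorem 5.2 (Necessary and sufficient conditions).** Suppose Assumption 3.1 holds.

1. If $\mathcal J^+$ is usc, then it is a generalized solution of (3.1).
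2. If a generalized solution $V$ satisfies (5.1), then $\mathcal J^-=\mathcal J^+=V$. A weak $\varepsilon$-saddle point exists for every $\varepsilon>0$ at every $\xi$ with $V(\xi)<\infty$.

In particular, a usc function $V:X\to[0,\infty]$ satisfying (5.1) is the value if and only if it is a generalized solution.

*Proof.* We prove (L) and (U) for item 1, and then the two bounds for item 2.

*a) Necessity of (L).* Put $W=\mathcal J^+\wedge M$. Suppose $\psi$ touches $W$ at $x$ and $\Lambda_W^a[\psi](x)<0$. Then $\Lambda_W^a[\psi]\le-\eta<0$ on a neighborhood of $x$. Choose $h\le1$ so that $a$-flows from $x$ stay there for time $h$.

Along these flows, $c(t)+\psi(\phi(t))\le W(x)-\eta t$. Using $W\le\psi$ and the jump and stop entries, every round with final state $x'$ satisfies
$$c+W(x')\le W(x)-\eta h,$$
with $q(x')$ in place of $W(x')$ if it stops. If it does not stop, then $W(x')<M$, so $W(x')=\mathcal J^+(x')$. Lemma 3.3 gives $\mathcal J^+(x)\le W(x)-\eta h$, a contradiction.

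*b) Necessity of (U).* Apply Proposition 5.1 with $S=X$, $\varepsilon>0$, and $w=\mathcal J^+\wedge M$. The envelope lies between $w$ and $\mathcal J^+\wedge M$, so it equals $w$.

*c) Lower bound.* By (L), Proposition 4.3 applies with $W=V\wedge M$, $w=0$, and $\varepsilon=0$. A play with property 1 or 2 costs at least $W(\xi)$. A play with property 3 has infinite cost unless it is complete with finite running cost $c_\infty$. In that case (5.1) gives
$$W(\xi)\le c_\infty+\liminf V(\phi)\le c_\infty+\limsup q(\phi).$$
The adversary thus guarantees $V(\xi)\wedge M$ for every $M$. Hence $\mathcal J^-\ge V$, and a single strategy guarantees $V(\xi)$ when this is finite.

*d) Upper bound.* Let $V(\xi)<\infty$, $\varepsilon>0$, and $\varepsilon_k=2^{-k}\varepsilon/4$ for $k\ge1$. Player $P_1$ proceeds in stages. Suppose stage $k$ starts at $x_k$ with $V(x_k)<\infty$, and put $M_k=V(x_k)+\varepsilon$. By (U), there is an $(M_k,\varepsilon_k)$-certificate $v_k\ge V\wedge M_k$ with $v_k(x_k)\le V(x_k)+\varepsilon_k$.

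Player $P_1$ follows $v_k$ until the end of the first round at which $t+j$ has increased by at least one. The total increase during the stage is less than three. Proposition 4.1 and induction over rounds give
$$c+v_k(\phi)\le V(x_k)+4\varepsilon_k<M_k$$
throughout the stage, with $c$ counted from its start. In particular $v_k(\phi)<M_k$, so $P_1$ can keep following $v_k$, and $V(\phi)\le v_k(\phi)$. If the play stops, the same bound holds for $c+q(\phi)$.

Summing over stages gives
$$c(t,j)+V(\phi(t,j))\le V(\xi)+\varepsilon,$$
and a stopped play costs at most $V(\xi)+\varepsilon$. Each stage has finitely many rounds, so every other play is complete with finite running cost. By the second inequality in (5.1), it also costs at most $V(\xi)+\varepsilon$. ∎

To compare with [1], define the upper contingent derivative
$$DV(x;f)=\limsup_{\substack{s\downarrow0,\ f'\to f\\ x+sf'\in\Pi(C)}}\frac{V(x+sf')-V(x)}{s}.$$
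It is $-\infty$ when $f$ is not tangent to $\Pi(C)$. With the same conventions as for $\Lambda$, put
$$\mathcal L(x,u)=\max\Big\{L_C(x,u_C)+\sup_{f\in F(x,u_C)}DV(x;f),\ \ L_D(x,u_D)+\max_{g\in G(x,u_D)}V(g)-V(x),\ \ q_\Sigma(x)-V(x)\Big\}.$$

**Corollary 5.3 (Pointwise conditions).** Suppose Assumption 3.1 holds, and let $V:X\to[0,\infty)$ be continuous and satisfy (5.1). Let $\kappa_1(x)\in\{a(x):a\in\mathcal K\}$ and $\kappa_2(x)\in U_2$ be possibly discontinuous laws such that
$$\mathcal L(x,(\kappa_1(x),u_2))\le0\le\mathcal L(x,(a(x),\kappa_2(x)))\qquad\text{for all }x\in X,\ a\in\mathcal K,\ u_2\in U_2.\tag{5.2}$$
Suppose that, for some $K$, all flow velocities $f$ available at $x$ with $u_1=\kappa_1(x)$ satisfy $\langle x,f\rangle\le K(1+|x|^2)$. Then $V$ is a generalized solution and is the value.

*Proof.* Let $\psi$ touch $V\wedge M$ at $x$. For $y\in X$ we have $\psi(y)-\psi(x)\ge\min\{V(y)-V(x),0\}$. Hence
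$$\langle\nabla\psi(x),f\rangle\ge\min\{DV(x;f),0\}.$$
Also, $L_D+V(g)\ge V(x)$ implies $L_D+V(g)\wedge M\ge V(x)\wedge M$. Since $L_C\ge0$, the second inequality in (5.2) gives (L), with $u_2=\kappa_2(x)$.

For (U), let $W$ be the envelope of Proposition 5.1 with $S=X$, $\varepsilon>0$, and $w=V\wedge M$. If $W\ne w$, then $m=\sup(W-V)\in(0,M]$. For small $\gamma>0$, with $2\gamma K<\varepsilon$, the usc function
$$W-V-\gamma\log(1+|\cdot|^2)$$
attains its maximum at a point $x$ where $(W-V)(x)>\max\{0,m-\varepsilon\}$. Apply Lemma 4.2 at $x$, with an action satisfying $a(x)=\kappa_1(x)$.

If $\tau=0$, then $R(x)\ge W(x)$. Both $w(x)$ and $q_\Sigma(x)$ are at most $V(x)<W(x)$, so some jump has $L_D+W(g)\ge W(x)+\varepsilon$. By (5.2), $L_D+V(g)\le V(x)$. Thus $(W-V)(g)>m$, which is impossible.

If $\tau>0$, take $t_k\downarrow0$ such that $(\phi(t_k)-x,c(t_k))/t_k$ converges to some $(f,\ell)$. Convexity and outer semicontinuity give $(f,\ell)\in E(x,a)$, so $DV(x;f)\le-\ell$. By (4.3), $W-V$ increases by at least $\varepsilon t_k+o(t_k)$ from $x$ to $\phi(t_k)$. The logarithmic penalty increases by at most $2\gamma Kt_k+o(t_k)$. This contradicts maximality. Hence $W=w$, and Theorem 5.2 applies. ∎

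**Remark 5.4 (Relation to [1]).** If $V$ is locally Lipschitz and Clarke regular near $\Pi(C)$, then $DV$ equals the Clarke derivative in tangent directions. The six HJI conditions of [1] then imply (5.2), provided $V=q$ on $\Sigma$ and, off $\Sigma$, each input $(a(x),\kappa_2(x))$ satisfies the flow or the jump constraint. Unlike those conditions, (5.2) does not require flowing and jumping to be equally good where both are allowed.

The exact feedback conclusion of [1] is recovered for continuous laws. If $\kappa_1\in\mathcal K$, apply the corollary with $\mathcal K=\{\kappa_1\}$ to see that $\kappa_1$ guarantees $V$. If $\kappa_2$ is continuous and the game restricted to $u_2=\kappa_2(x)$ satisfies Assumption 3.1, the same proof applies to that game, with $DV$ unchanged. The worst-case cost against $\kappa_2$ is then at least $V$.

We now establish existence without assuming a candidate function.

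**Theorem 5.5 (Existence and uniqueness).** Suppose Assumption 3.1 holds. Let $\mathcal A\subset X$ be closed, possibly empty, and suppose $|\phi(t,j)|_{\mathcal A}\to0$ along every complete play of finite running cost. The following are equivalent.

1. $\mathcal J^+(x)-q(x)\to0$ as $|x|_{\mathcal A}\to0$.
2. There is a generalized solution $V$ with $V(x)-q(x)\to0$ as $|x|_{\mathcal A}\to0$.

In that case $V$ is unique, the game has value $V$, and weak $\varepsilon$-saddle points exist wherever $V$ is finite. If $\mathcal A=\emptyset$, both limit conditions are vacuous.

*Proof.* A solution as in item 2 satisfies (5.1). Theorem 5.2 then gives item 1 and the final assertions. Conversely, assume item 1. By Theorem 5.2, it suffices to prove that $\mathcal J^+$ is usc.

Fix $M,\theta>0$. Choose $r>0$ such that $|\mathcal J^+-q|\le\theta$ where $|x|_{\mathcal A}\le r$. Set $w=\max\{q-\theta,0\}\wedge M$ on that closed set, and $w=0$ elsewhere. Then $w$ is usc and $w\le\mathcal J^+$. Apply Proposition 5.1 with $\varepsilon=0$ and $S=\{x\in X:|x|_{\mathcal A}\ge r\}$. The envelope satisfies $W\le\mathcal J^+\wedge M$.

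Suppose $W(\xi)<M$, and take $v\in\mathcal V$ with $v(\xi)<M$. Let $P_1$ follow $v$ as long as rounds start in $S$. By Proposition 4.1, $c+v(\phi)\le v(\xi)$, and a stop during this phase costs at most $v(\xi)$. The phase cannot last forever, since that would give a complete play of finite running cost that does not converge to $\mathcal A$.

If a round starts at $x\notin S$, then $w(x)\le v(x)<M$. Therefore
$$\mathcal J^+(x)\le q(x)+\theta\le v(x)+2\theta.$$
Switching to a $\theta$-optimal strategy at $x$ gives a total cost of at most $v(\xi)+3\theta$. Taking the infimum over $v$, we conclude that
$$W\le\mathcal J^+\wedge M\le W+3\theta\qquad\text{on }X.$$
So $\mathcal J^+\wedge M$ is a uniform limit of usc functions. It is usc for every $M$, and hence so is $\mathcal J^+$. ∎

**Corollary 5.6 (Structural conditions).** Under Assumption 3.1, the conclusions of Theorem 5.5 hold in each of the following cases.

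1. There are no complete plays, or $L_C$ and $L_D$ are bounded below by a positive constant. Here $\mathcal A=\emptyset$.
2. The cost is discounted: $X=X_0\times[0,1]$, the last coordinate obeys $\dot z=-\mu z$ and $z^+=e^{-\mu}z$ with $\mu>0$, $q=0$, and $L_C,L_D\le Kz$. Here $\mathcal A=X_0\times\{0\}$.
3. For a nonempty closed $\mathcal A\subset X$, we have $q=0$ and $L_C,L_D\ge\alpha(|x|_{\mathcal A})$, where $\alpha$ is strictly increasing and $\alpha(0)=0$. The map $F$ is bounded where $|x|_{\mathcal A}\le1$. Some action renders $\mathcal A$ locally exponentially stable in $t+j$, uniformly in $u_2$, and under it $L_C,L_D\le K|x|_{\mathcal A}$ where $|x|_{\mathcal A}\le1$.

*Proof.* In case 1 no complete play has finite running cost. In cases 2 and 3, integrating and summing the exponential bound gives $\mathcal J^+(x)=O(|x|_{\mathcal A})$ near $\mathcal A$. Convergence is immediate in case 2.

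In case 3, fix a complete play of finite running cost and $s\in(0,1/2)$. Only finitely many jumps start at distance at least $s$ from $\mathcal A$, and the flow time spent there is finite. Let $b$ bound $F$ where $|x|_{\mathcal A}\le1$. After the last of these jumps, each visit to distance at least $2s$ is followed by $s/b$ units of flow at distance at least $s$. Such visits must therefore cease. ∎

## 6. State Feedback for Both Players

So far $P_2$ has seen the action of $P_1$. We now determine when it can do without this information. Small state perturbations must be allowed, as Example 7.3 shows.

In the *$\delta$-game*, the state lies in $\mathbb R^n$, and all data and costs are evaluated at a point $y\in X$ within $\delta$ of the state. The adversary selects $y$ measurably together with the solution. It may also quit at any time, with no terminal cost. For usc $W:X\to[0,M]$, put
$$W^\delta(x)=\sup\big(\{0\}\cup\{W(y):y\in X,\ |y-x|\le\delta\}\big).$$
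The *score* of a play at $(t,j)$ is $c(t,j)+W^\delta(\phi(t,j))$. If the play ends, its final score is its total cost.

A *sampled state feedback* for $P_2$ consists of a map $\kappa_2:\mathbb R^n\to U_2$ and a continuous map $h_2:\mathbb R^n\to(0,1]$. After sampling the state $x$, player $P_2$ holds $\kappa_2(x)$ for time $h_2(x)$ or until a jump has occurred, and then samples again.

**Definition 6.1 (Enforcement).** Player $P_2$ *enforces* $W$ if, for all $\varepsilon,\delta>0$, the adversary has a strategy in the $\delta$-game with two properties. Its input $u_2$ is generated by a sampled state feedback, and from every $\xi\in X$ the score is always at least $W(\xi)-\varepsilon t$.

The worst-case selection of the solution may still depend on the current $u_1$, as in [1].

**Theorem 6.2 (Feedback saddle points).** Suppose Assumption 3.1 holds, $\mathcal K$ consists of the constants in $U_1=U_{C1}\times U_{D1}$, and $|f|\le K(1+|x|)$ for all $(x,u_C)\in C$ and $f\in F(x,u_C)$. Let $V$ be a generalized solution, $M>0$, and $W=V\wedge M$.

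1. Player $P_2$ enforces $W$ if and only if, whenever $W(x)>0$ and $\psi$ touches $W$ at $x$,
$$\max_{u_2\in U_2}\inf_{u_1\in U_1}\Lambda_W(x,(u_1,u_2),\psi(x),\nabla\psi(x))\ge0.\tag{6.1}$$
2. Condition (6.1) holds if the flow entry satisfies Isaacs' condition $\inf_{u_{C1}}\max_{u_{C2}}=\max_{u_{C2}}\inf_{u_{C1}}$ for all $(x,p)$, and at each state the data $(D,G,L_D)$ depend on at most one player's input.
3. Let $V(\xi)<M$ and $\varepsilon,T>0$. By following a single certificate, $P_1$ keeps the score from $\xi$ at most $V(\xi)+\varepsilon$ for $t+j\le T$, in every $\delta$-game with $\delta$ small enough.

*Proof.* The maximum in (6.1) is attained, by upper semicontinuity in $u_2$. Since $U_1$ and $U_2$ are products, infima and maxima over inputs can be taken separately in the three entries of $\Lambda_W$. This and (L) prove item 2.

*Sufficiency in item 1.* Choose $\lambda>0$ with $2\lambda M\le\delta^2/4$, and put $b(x)=K(1+|x|+\delta)$. Choose a continuous $h_2$ with $h_2b\le\delta/2$ and $h_2b^2\le2\lambda\varepsilon$. By (2.1), $W_\lambda\le W^\delta$. It therefore suffices to maintain
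$$c+W_\lambda(\phi)\ge W(\xi)-\varepsilon t\tag{6.2}$$
and to end the play only with at least this total cost.

If $W_\lambda(x)\le0$ at a sampled state $x$, quit. Otherwise fix $y$ and $p$ as in Section 2.2. Then $W(y)>0$ and $|x-y|\le\delta/2$. Let $\kappa_2(x)$ attain (6.1) at $y$. One of the three entries is then nonnegative for every $u_1$.

- If it is the stop entry, stop, using $q(y)\ge W(y)\ge W_\lambda(x)$.
- If it is the jump entry, jump to $g$ with $L_D+W_\lambda(g)\ge L_D+W(g)\ge W(y)\ge W_\lambda(x)$.
- If it is the flow entry, keep $y$ fixed until the next sample. For the current $u_1$, use a velocity $f\in F(y,u_C)$ with $L_C(y,u_C)+\langle p,f\rangle\ge0$. The state stays within $\delta$ of $y$. By (2.2), the loss in $c+W_\lambda(\phi)$ after time $s\le h_2(x)$ is at most $s^2b(x)^2/(2\lambda)\le\varepsilon s$.

In each case the requirement is met.

*Necessity in item 1.* Suppose (6.1) fails at $x_0$ for $\psi$. For every $u_2$, some $u_1$ makes $\Lambda_W$ negative there. The function $(g,\delta)\mapsto W^\delta(g)$ is usc, and $W^0=W$ on $X$. A finite cover of $U_2$ thus gives $\eta>0$ and responses $u_1(u_2)$ such that
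$$\psi(x)\ge\eta,\qquad\Lambda_{W^\delta}(y,(u_1(u_2),u_2),\psi(x),\nabla\psi(x))\le-\eta$$
whenever $\delta\le\eta$, $|x-x_0|\le\eta$, and $y\in X$ with $|y-x_0|\le2\eta$.

Choose $t_0\in(0,1]$, independent of $\delta\le\eta$, so that perturbed flows from $x_0$ stay within $\eta$ of $x_0$ for time $t_0$. Against any sampled feedback, let $P_1$ choose the action $u_1(\kappa_2(x))$ and holding time $h_2(x)$ at each sampled state $x$. During the initial flow, $c+\psi(\phi)\le W(x_0)-\eta t$.

If a jump, stop, or quit occurs by time $t_0$, the score just after the first one is at most $W(x_0)-\eta$. Otherwise the score at $t_0$ is at most $W(x_0)-\eta t_0+O(\delta)$. Both contradict enforcement for $\varepsilon=\eta/2$ and small $\delta$.

*Item 3.* By (U), choose an $(M,\varepsilon')$-certificate $v\ge W$ with
$$v(\xi)+\varepsilon'(T+3)<\min\{M,V(\xi)+\varepsilon/2\}.$$
States of the $\delta$-game lie within $\delta$ of $X$. For $\delta\le\gamma/2$, inequality (4.1) covers the perturbed data, so the proof of Proposition 4.1 applies. Finally, $v$ is globally Lipschitz, so $W^\delta\le v+O(\delta)$ at these states. ∎

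Under (6.1), the two sampled state feedbacks therefore form an approximate saddle point for the score on each finite horizon.

## 7. Examples

**Example 7.1 (A value with infinitely many discontinuities).** Let $X=[0,1]$, $\Sigma=\emptyset$, $q=0$, and $u_1,u_2\in[0,1]$. Flows are allowed everywhere, with
$$\dot x\in-(u_1-u_2+[2,3])\,x,\qquad L_C=2x.$$
Jumps are allowed on $D_0=\{0\}\cup\{2^{-k}:k\ge0\}$, with $x^+\in[0,3x/4]$ and $L_D=x/2$. Jumps can land in the jump set, and there is no dwell time. Corollary 5.6 applies with $\mathcal A=\{0\}$, as does item 2 of Theorem 6.2.

Let $d(x)$ be the largest element of $D_0$ not exceeding $x$. We claim that $\mathcal J^*(x)=V(x):=x+d(x)/2$.

With $u_1=1$, the quantity $c+V$ does not increase during flows. At a jump from $x$, we have $L_D+V(g)\le x/2+V(3x/4)=V(x)$. Hence $\mathcal J^*\le V$.

Conversely, let the adversary use $u_2=1$ and the slowest velocity, and jump from each positive $d\in D_0$ to $3d/4$. Flows cost at least the distance they cover, and each jump costs $d/4$ more than the distance it covers. The total is at least $x+\sum_{d\in D_0,\,d\le x}d/4=V(x)$.

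Since this value is discontinuous, the theorem of [1] cannot identify it.

**Example 7.2 (Two hypotheses of [1]).** The Clarke derivative cannot replace $DV$ in Corollary 5.3. Take no inputs and no jumps, and let
$$C=\{(y,z):z\ge0,\ |y|+z\le2\},\quad F=[-z,z]\times\{-z\},\quad L_C=0,\quad V=q=2-|y|+z.$$
All velocities are tangent to $C$, and the maximum of the Clarke derivative of $V$ over $F$ is zero everywhere. The stated hypotheses of the main theorem of [1] hold. Yet the worst-case cost from $(0,1)$ is $2$, whereas $V(0,1)=3$. The maximal system used in its proof has no nontrivial solution from this point.

It is also not enough to impose the terminal condition only along the closed loop. On $[0,1]$, take $\dot x=-u_1x$, $u_1\in[0,1]$, $L_C=u_1x$, and $q=0$. Then $V(x)=x$ and $\kappa_1=1$ satisfy the HJI conditions, and $V\to0$ along the closed loop. But $u_1=0$ costs nothing.

**Example 7.3 (Limits of the results).** Take $q=0$ and $\Sigma=X$ in each case.

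1. The value need not be usc. For $\dot x=x$ on $[0,1]$ with $L_C=x^2$, it equals $(1-x^2)/2$ for $x>0$ and $0$ at $x=0$. Here item 1 of Theorem 5.5 fails for $\mathcal A=\{0\}$.
2. The $\varepsilon$ in Definition 3.2 is needed. Let $X=[0,1]\cup\{2,3\}$, with no flows. From $2$ the state jumps to $u_1\in[0,1]$ at cost $u_1$, and from $0$ it jumps to $3$ at cost $1$. The value at $2$ is zero, but $P_1$ cannot guarantee it.
3. Definition 6.1 needs $\delta>0$. Let $X=\{0\}\times[0,1]$, $\dot x=(u_1-u_2,1)$, $|u_i|\le1$, and $L_C=1$. Isaacs' condition holds and the value is $1-x_2$. Against a sampled feedback with $\delta=0$, player $P_1$ prevents all flow by choosing $u_1\ne\kappa_2(\xi)$.

## 8. Conclusion and Future Work

Under Assumption 3.1 and the terminal condition, the generalized HJI equation characterizes upper semicontinuous values of hybrid games. Theorem 5.5 and Corollary 5.6 supply existence without a candidate value function. The results do not cover values that fail to be usc, unbounded inputs for $P_2$, or stage costs of indefinite sign. The last two occur in linear quadratic games and remain to be treated.

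## Appendix. Proof of Lemma 4.2

We use the following form of the convergence theorem [15, Chapter 1, Section 4]. Let $E$ be outer semicontinuous and locally bounded, with convex values. Suppose that on a compact interval, uniformly Lipschitz functions $\zeta_k$ converge uniformly to $\zeta$, measurable functions $y_k$ converge uniformly to a continuous $y$, and $\dot\zeta_k\in E(y_k)$ almost everywhere. Then $\dot\zeta\in E(y)$ almost everywhere.

*The scheme.* Choose $\varrho$ so that all $a$-flows from $\xi$ of duration at most one satisfy $|\phi|<\varrho$. Let $b$ bound $|f|$ and $\ell$ for $(f,\ell)\in E(y,a)$ with $|y|\le\varrho+1$. Let $\lambda=1/N$ for a large integer $N$.

Start from $x_0=\xi$ and $z_0=0$. Given $x_k$, choose $y_k$ and $p_k$ as in Section 2.2. End the construction at the first index $k=m$ for which
$$k\lambda^2=1,\qquad\text{or}\qquad|x_k|\ge\varrho,\qquad\text{or}\qquad W_\lambda(x_k)\le R(y_k).$$

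For $k<m$, we have $W(y_k)\ge W_\lambda(x_k)>R(y_k)\ge0$. Thus $W(y_k)>w(y_k)$, and the jump and stop entries at $y_k$ are less than $\varepsilon$. By (4.2), there is $(f_k,\ell_k)\in E(y_k,a)$ with $\ell_k+\langle p_k,f_k\rangle\ge\varepsilon$. Set
$$x_{k+1}=x_k+\lambda^2f_k,\qquad z_{k+1}=z_k+\lambda^2\ell_k.$$

*Estimates.* By (2.1), $|y_k|\le\varrho+1$ for $k<m$ and small $\lambda$. Then (2.2) gives
$$W_\lambda(x_{k+1})\ge W_\lambda(x_k)+\lambda^2(\varepsilon-\ell_k)-\lambda^3b^2/2.$$
In particular $W_\lambda(x_m)\ge-1$ for small $\lambda$; if $m=0$, this holds because $W_\lambda(\xi)\ge0$. Summing and using (2.1), we obtain for all $k\le m$
$$|x_k-y_k|^2\le2\lambda(M+1),\qquad z_k+W_\lambda(x_k)\ge W(\xi)+\varepsilon k\lambda^2-\lambda b^2/2.\tag{A.1}$$

*The limit.* Interpolate $(x_k,z_k)$ linearly with time step $\lambda^2$, and extend constantly to $[0,1]$. Along a subsequence, $m\lambda^2\to\tau$ and the interpolants converge uniformly to some $(\phi,z)$. By (A.1), $\phi$ takes values in $X$. The convergence theorem, applied on compact subintervals of $[0,\tau)$, gives $(\dot\phi,\dot z)\in E(\phi,a)$ almost everywhere on $[0,\tau]$.

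The map assigning to $(x,f,\ell)$ the inputs $u_{C2}$ that witness $(f,\ell)\in E(x,a)$ has closed graph and takes values in a compact set. Its lexicographic minimum is a Borel selection. Hence $\phi$ is an $a$-flow for a measurable input, with $c(t)\ge z(t)$.

Use $W_\lambda(x_k)\le W(y_k)$ in (A.1), and let $k\lambda^2\to t\le\tau$. Upper semicontinuity of $W$ gives (4.3).

Finally, suppose $\tau<1$. Since also $|\phi(\tau)|<\varrho$, for large $N$ the construction ends because $W_\lambda(x_m)\le R(y_m)$. Then (A.1) with $k=m$ and upper semicontinuity of $R$ give (4.4). ∎
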